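# When nobody wins a quantum race

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-shot quantum races of Lee, Ray and Santha, $n$ players with identical quantum computers each choose when to measure, and the first to succeed wins. Competition makes them measure early, so all of them may fail. We ask how unlikely this can be made by a mediator who privately recommends measuring times but cannot enforce them.

We consider races whose success probabilities rise from near 0 to near 1 in steps of at most $n^{-4}$, such as Grover search on a large database. If ties pay nothing, every Nash equilibrium fails with probability $(1+o(1))/n$. We show that the best correlated equilibrium fails with probability
$$\exp(-\Theta(n/\log n)),$$
where the upper bound has an additive term equal to the error probability of the full-length algorithm. If ties split the prize, the same two bounds hold for approximate correlated equilibria. We also show that, as the step size tends to zero, a mediator improves on Nash equilibrium exactly when $n\ge3$.

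## 1 Introduction

A quantum computer running Grover's algorithm [Gro96] to completion finds a marked item almost surely. Several quantum computers racing for the item are less reliable. Each owner wants to measure a little before the others, and an early measurement may find nothing. Lee, Ray and Santha [LRS19] modeled this as a *quantum race*. In their two-player equilibrium each player wins with probability about $\sqrt2-1$, so about 17% of races leave the problem unsolved.

There is an obvious remedy: ask one player to run her algorithm to the end. We call this player the *anchor*. She will agree only if waiting is her best response, and the others must not want to measure just ahead of her. A mediator has some room to arrange this, since each player sees only her own recommendation. The schemes that all players are willing to follow are Aumann's correlated equilibria [Aum74].

**Question 1.** How small can a mediator make the probability that nobody solves the problem?

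**Question 2.** How many players are needed before a mediator is of any use?

### 1.1 The model and results

Each player picks a time $t\in\{1,\dots,K\}$, measures once, and succeeds with probability $p_t$, independently of the others. The first to succeed receives 1. In a *quantum race* tied winners split the prize, and in a *stingy* race they receive nothing. As in [LRS19], we assume that $p_1<\dots<p_K$ is $\ell$-dense: it climbs from 0 to 1 with gaps of at most $h=\ell/K$. For Grover search on $N$ items, $h=O(N^{-1/2})$ and $1-p_K=O(1/N)$. The *failure probability* $F$ is the probability that no player succeeds.

The limit $h\to0$ is a classical game of timing, the marksmanship contest of Sakaguchi [Sak78]. Henig and O'Neill [HO92] proved that it has a unique Nash equilibrium; see also [AH17]. Let $\sigma_n\in(0,1)$ solve $\sigma^{n-1}(n+\sigma)=1$. The payoff and failure probability of that equilibrium are
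$$v_n=\sigma_n^{n-1},\qquad F_n=\sigma_n^n=1-nv_n=\frac{1-o(1)}n .$$
Theorem 8 verifies that no Nash equilibrium of the finite stingy race does appreciably better.

**Two-player case.** Here the mediator gains nothing in the limit.

**Theorem 1** (Informal, see Theorem 6). *Every correlated equilibrium of a two-player $\ell$-dense race, stingy or not, has $F\ge F_2-3\sqrt h$.*

The average payoff is therefore at most $\sqrt2-1+\frac32\sqrt h$. In [LRS19] the bound $\sqrt2-1+5\sqrt h$ is proved for symmetric Nash equilibria. Abraham [Abr23] numerically studied uniqueness of correlated equilibrium in a related two-player game with a penalty for failing.

**Multiplayer case.** A third player changes the answer.

**Theorem 2** (Informal, see Theorem 11). *For each $n\ge3$ and all sufficiently small $h$, the stingy race has a correlated equilibrium that pays every player more than any Nash equilibrium does, by a margin depending only on $n$.*

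Pavlov [Pav23] found a similar contrast between two and three bidders in all-pay auctions. Rudov, Sandomirskiy and Yariv [RSY26] show that, generically, a Nash equilibrium in which three players randomize is not an extreme correlated equilibrium. These results do not say how large the gain is in a race. Our main theorem determines the order of the exponent.

**Theorem 3** (see Theorems 9 and 12). *There are constants $c_1,c_2>0$ such that the following hold for all sufficiently large $n$ and every $\ell$-dense sequence with $h\le n^{-4}$.*

1. *Every $n^{-4}$-correlated equilibrium of the race, stingy or not, has $F\ge \exp(-c_1n/\ln n)$.*
2. *The stingy race has an exact symmetric correlated equilibrium with $F\le\exp(-c_2n/\ln n)+1-p_K$. It is an $h$-correlated equilibrium of the race with split ties.*

The exponent arises as follows. An anchor who was always present would earn slightly less than she could secure by disobeying, with a relative shortfall of order $(\ln n)/n$. So the anchor must be missing with at least about this probability.

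When she is missing, the mediator can send in late *backup* players. Backups almost never win. They obey only because the same recommendation usually signals a good position, and this limits their expected number to $O(1)$. A race without an anchor can thus contain about $n/\ln n$ backups, each of whom reduces the failure probability by a constant factor.

### 1.2 Application to Bitcoin

Quantum races were introduced partly as a model of Bitcoin mining. There, simultaneous successes fork the blockchain, a danger pointed out by Sattath [Sat18]. Manson and Sanders [MS26] have since computed Nash equilibria for two miners who may measure several times. We stay with the one-shot model, in which failure means that every miner's run is wasted.

In this setting the mediator is a server that hands out iteration counts. It needs no quantum computer and makes no payments. The equilibria we construct have collision probability at most $nh$ (Lemma 4), the same order as the bound in [LRS19]. Our lower bound also covers miners who choose their times by measuring shares of an entangled state, because such an equilibrium induces a correlated equilibrium [Zha12]. The results are asymptotic, and we have not optimized the constants.

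## 2 Preliminaries

We write $\bar p=1-p$ and $[K]=\{1,\dots,K\}$. Throughout, $0<p_1<\dots<p_K\le1$ is $\ell$-dense. This means that $p_1\le h$, $p_K\ge1-h$ and $p_{t+1}-p_t\le h$, where $h=\ell/K$.

For a profile $(t_1,\dots,t_n)\in[K]^n$ put $q_i=p_{t_i}$. For $s\in(0,1]$ define
$$S(s)=\prod_{j:\,q_j<s}\bar q_j,\qquad S_i(s)=\prod_{j\ne i:\,q_j<s}\bar q_j .$$
Player $i$'s payoff in the stingy race is $u_i=q_i\prod_{j\ne i:\,q_j\le q_i}\bar q_j$. Her payoff $u_i'$ in the quantum race is her expected share when the earliest successful players split the prize equally. Thus $u_i\le u_i'\le q_iS_i(q_i)$.

**Definition** (correlated equilibrium). A distribution on $[K]^n$ is an *$\varepsilon$-correlated equilibrium* if no player $i$ can raise her expected payoff by more than $\varepsilon$ by replacing $t_i$ with a possibly random function of $t_i$. When $\varepsilon=0$ it is a *correlated equilibrium*. It is *symmetric* if it is invariant under permuting the players. Its failure probability is $F=\mathbb E\prod_i\bar q_i$.

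Let $Z$ be the least $q_i$ among the successful players, with $Z=1$ if there is none. Let $G(s)=\Pr[Z\ge s]=\mathbb E S(s)$. For any function $f$,
$$\sum_i\mathbb E[f(q_i)u_i']=\mathbb E[f(Z);\text{ someone succeeds}].\tag{1}$$
A *collision* is a tie for the first success.

Our lower bounds add up the gains from suitable randomized deviations, as in the duality approach of Hart and Schmeidler [HS89]. The next lemma lets a player deviate to any real $s$.

**Lemma 4.**

1. *For every $s\in(0,1]$ there is a time that pays player $i$ at least $sS_i(s)-h$ against every profile, in either race.*
2. *Consider an $\varepsilon$-correlated equilibrium of either race, and put $\eta=\varepsilon+h$. If each $\rho_q$ is a measure on $(0,1]$ of mass at most 1, then*
$$\mathbb E\int\big(sS_i(s)-u_i'\big)\,d\rho_{q_i}(s)\le\eta.\tag{2}$$
3. *A correlated equilibrium of the stingy race is an $h$-correlated equilibrium of the quantum race, and its collision probability is at most $nh$.*

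*Proof.* For (1), take the last time $t$ with $p_t<s$. Then $p_t\ge s-h$, and $t$ pays at least $p_tS_i(s)$. If there is no such time, then $s\le h$ and any time will do.

For (2), the player draws $s$ from $\rho_{q_i}$ and uses the time from part (1). With the remaining probability she obeys. Obeying pays at most $u'_i$ in either race.

For (3), a deviation to $t$ pays at most $p_tS_i(p_t)$ in the quantum race. By part (1), a deviation in the stingy race comes within $h$ of this, and $u_i\le u'_i$. Likewise $\mathbb E[q_iS_i(q_i)-u_i]\le h$, and the left side is the probability that $i$ takes part in a collision. ∎

**Lemma 5.** *In an $\varepsilon$-correlated equilibrium of either race, for every $s\in(0,1]$,*
$$nsG(s)+\mathbb E[Z;Z<s]\le1-F+n\eta .$$
*In particular, $sG(s)\le1/n+\eta$ and $F\le G(1)\le1/n+\eta$.*

*Proof.* Let $\omega(q)=\bar q$ for $q<s$ and $\omega(q)=1$ otherwise. In (2), let each player move to $s$ with probability $\omega(q_i)$. We have $\omega(q_i)S_i(s)=S(s)$. Now sum over $i$ and use (1). ∎

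## 3 Two-player quantum races

The stingy two-player race has a Nash equilibrium paying each player $\sqrt2-1-O(h)$ [LRS19], so its failure probability is at most $3-2\sqrt2+O(h)$. We show that a mediator can hardly do better.

**Theorem 6.** *Every $\varepsilon$-correlated equilibrium of a two-player $\ell$-dense race, stingy or not, satisfies $F\ge3-2\sqrt2-3\sqrt{\varepsilon+h}$.*

*Proof.* Put $a=\sqrt2-1$ and $c=(1-F)/2+\eta$. It suffices to show that $c\le a+\frac32\sqrt\eta$ when $\eta<1/16$, since the theorem is trivial for larger $\eta$. We may assume $a<c\le9/16$.

Let $I(s)=\mathbb E\min(Z,s)$, so that $I'=G$ almost everywhere. Lemma 5 says that $(sI(s))'\le2c$. Since $I(c)\le c$, integration gives
$$\mathbb E(s-Z)^+=s-I(s)\ge (s-c)^2/s\qquad(c\le s\le1).\tag{3}$$

Next we consider deviations to later times. Put $\phi(q)=\bar q^{\,3}/(2q^2)$. Let $\theta_i$ be $1$, $\frac12$ or $0$ according as player $i$ measures before, with or after the other player $j$. The integral $\int_{q_i}^1S_i(s)s^{-2}ds$ equals $\bar q_i/q_i-\bar q_j$ if $q_i\le q_j$, and $\bar q_i\bar q_j/q_i$ otherwise. In all three cases,
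$$\bar q_i\int_{q_i}^1\big(sS_i(s)-u_i'\big)\frac{ds}{s^3}=\phi(q_i)u_i'-\theta_i\bar q_1\bar q_2.\tag{4}$$

We have $\phi''(s)=3\bar s/s^4$. Define $\psi(q)=\int_a^1\phi''(s)(s-q)^+ds$. Then $0\le\psi\le\phi$, with $\psi=\phi$ on $[a,1]$ and $\psi(q)=3-(3+2\sqrt2)q$ on $[0,a]$.

For $q<1$, multiply the measure $\bar q s^{-3}ds$ on $(q,1]$ by $\psi(q)/\phi(q)$. Its mass becomes $\psi(q)(1+q)/\bar q$. This is at most $\sqrt2$ for $q\ge a$, and at most $(3-5q)(1+q)/\bar q\le7/2$ for $q<a$. Apply (2) to $2/7$ times this measure, for both players. Since $\theta_1+\theta_2=1$ and $\psi(1)=0$, equations (1) and (4) give
$$\mathbb E\psi(Z)\le F+7\eta=1-2c+9\eta .$$
On the other hand, (3) gives
$$\mathbb E\psi(Z)\ge\int_c^1\frac{3\bar s(s-c)^2}{s^5}\,ds=\frac{(1-c)^4}{4c^2}=1-2c+\left(\frac{(c-a)(c+a+2)}{2c}\right)^2 .$$
As $(c+a+2)/(2c)\ge2$, we conclude that $4(c-a)^2\le9\eta$. ∎

## 4 Multiplayer quantum races

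### 4.1 Basic properties

We first bound what a player can secure against arbitrarily correlated opponents. It will be important that the coefficient of $\ln n$ below is less than $3/4$.

**Lemma 7.** *Let $n\ge2$ and $M_n=n+\frac58\ln n+1$. For every joint distribution of the other players' times, some $s$ has $s\,\mathbb ES_i(s)\ge1/M_n$. Consequently, in an $\varepsilon$-correlated equilibrium, every $f:[0,1]\to[0,1]$ satisfies*
$$\mathbb E\sum_if(q_i)\le M_n\big(\mathbb Ef(Z)+n\eta\big).\tag{5}$$

*Proof.* Let $1/X=\max_s s\,\mathbb ES_i(s)$ and $\Lambda_i(s)=-\ln S_i(s)\ge0$. By Jensen's inequality, $\mathbb E\Lambda_i(s)\ge\ln(sX)$. Therefore
$$X-1-\ln X=\int_{1/X}^1\frac{\ln(sX)}{s^2}\,ds\le\mathbb E\int_0^1\frac{\Lambda_i(s)}{s^2}\,ds=\mathbb E\sum_{j\ne i}\frac{\bar q_j}{q_j}\ln\frac1{\bar q_j}.$$
Each summand is at most $1-q_j/2$, by its power series. (It is zero if $q_j=1$.) For $q<1/4$ we have $q\ge\frac34\ln(1/\bar q)$, so $\mathbb E\sum_{j\ne i}q_j\ge\frac34\ln(X/4)$. Hence
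$$X\le n+\tfrac58\ln X+\tfrac38\ln4 .$$
This gives first $X\le2n$ and then $X\le M_n$.

For (5), let player $i$ move with probability $f(q_i)$ to the best $s$ for the conditional distribution given $q_i$. Sum (2) over $i$ and use (1). ∎

The following is a finite version of the Nash benchmark of [Sak78, HO92].

**Theorem 8.** *Let $n\ge2$ and $h\le1/(6n)$. In every Nash equilibrium of the stingy race, each payoff is at most $v_n+O(h)$, and $F_n-O(nh)\le F\le1/n+h$. The implied constants are absolute.*

*Proof.* The upper bound on $F$ is Lemma 5. Let $\pi_i$ be the strategies and $w_i$ the payoffs, and put $g_i(t)=1-\sum_{r\le t}\pi_i(r)p_r$. By Lemmas 4 and 7, $w_i\ge1/(3n)$. So every time in use has $p_t\ge1/(3n)$.

If player $i$ uses time $t$, then Lemma 4 applied to player $j$ gives
$$w_i\,g_i(t-1)\le p_t\prod_kg_k(t-1)\le(w_j+h)\,g_j(t-1).$$
Taking the first time used by $i$ shows that $|w_i-w_j|\le h$ for all $i,j$. It follows that $g_i(t-1)\le g_j(t-1)+6nh$ whenever $i$ uses $t$.

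Some player $i$ uses time $K$, since otherwise the latest player would gain by moving there. For $r<K$, considering the first time she uses after $r$ gives $g_i(r)\le g_j(r)+6nh$ for all $j$. With $p_{K+1}=1$, summation by parts gives
$$g_j(K)=\sum_t\pi_j(t)\bar p_t=\sum_{r=1}^K\big(1-g_j(r)\big)\Big(\frac1{p_r}-\frac1{p_{r+1}}\Big).$$
The weights of the nonzero terms add up to at most $3n$, and the last weight is at most $2h$. Thus $g_i(K)\ge g_j(K)-O(n^2h)$ for all $j$.

Since $w_i=p_K\prod_{j\ne i}g_j(K)$ and $w_i\le 1/n+h$, we get
$$F\ge w_i\,g_i(K)\ge w_i^{n/(n-1)}-O(nh).$$
Now $\sum_jw_j+F\le1$ yields $nw_i+w_i^{n/(n-1)}\le1+O(nh)$, so $w_i\le v_n+O(h)$. Finally, $F\ge1-\sum_jw_j-nh$ by the collision bound. ∎

### 4.2 Lower bound on the failure probability

**Theorem 9.** *There is a constant $c_1$ such that, for all sufficiently large $n$ and all $\varepsilon,h\le n^{-4}$, every $\varepsilon$-correlated equilibrium of either race has $F\ge\exp(-c_1n/\ln n)$.*

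*Proof.* Write $\lambda=\ln n$. We first show that with probability $\Omega(\lambda/n)$ nobody measures very late. We then bound the failure probability on that event.

*The anchor is sometimes missing.* Let
$$\Lambda=-\ln S(1/4)=\sum_{q_i<1/4}\ln(1/\bar q_i).$$
Lemma 5 gives $\mathbb E e^{-\Lambda}\le5/n$, so $\mathbb E\Lambda\ge\lambda-O(1)$. Hence $\mathbb E\sum_{q_i<1/4}q_i\ge\frac34\lambda-O(1)$, and (5) gives
$$\mathbb E[Z;Z<1/4]\ge\frac{3\lambda}{4n}-O(1/n).$$

For $0<z\le3/4$, let $N(z)$ be the number of players with $q_i\ge1-z$. By (5) and Lemma 5, for large $n$,
$$\mathbb EN(z)\le\frac{M_n}{n}\cdot\frac{1-\frac{3\lambda}{4n}+O(1/n)}{1-z}\le1-\frac{\lambda}{9n}+4z.\tag{6}$$
Let $\mathcal E$ be the event $N(1/n)=0$, and let $\alpha=\Pr[\mathcal E]$. By (6),
$$\alpha\ge\lambda/(10n).$$

*Late players on $\mathcal E$.* For $z\ge1/n$ we have $N(z)\ge1$ outside $\mathcal E$. So (6) gives $\mathbb E[N(z);\mathcal E]\le\alpha+4z$. On $\mathcal E$,
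$$\sum_{q_i\ge1/4}\ln\frac1{\bar q_i}=N(3/4)\ln\frac43+\int_{1/n}^{3/4}N(z)\,\frac{dz}z .$$
The expectation of this sum over $\mathcal E$ is therefore $O(1+\alpha\lambda)$.

*Early players on $\mathcal E$.* Put $b=1/n+\eta$. From $G(s)\le\min(1,b/s)$ we get $\mathbb EZ\le b(1+\ln(1/b))$ and $\mathbb EZ^2\le2b$. Since $\ln(1/\bar q)\le q+q^2$ for $q<1/4$, inequality (5) gives
$$\mathbb E\Lambda\le\lambda+O(1).$$
Nearly all of this is needed outside $\mathcal E$. Indeed, Jensen's inequality and $\mathbb Ee^{-\Lambda}\le5/n$ give
$$\mathbb E[\Lambda;\mathcal E^c]\ge(1-\alpha)\ln\frac{(1-\alpha)n}5\ge(1-\alpha)\lambda-O(1),$$
where the middle term is read as zero if $\alpha=1$. Subtracting, $\mathbb E[\Lambda;\mathcal E]\le\alpha\lambda+O(1)$.

Adding the two contributions,
$$\mathbb E\Big[-\ln\prod_i\bar q_i\ \Big|\ \mathcal E\Big]=O(\lambda+1/\alpha)=O(n/\lambda).$$
One more use of Jensen's inequality gives $F\ge\alpha\exp(-O(n/\lambda))$. ∎

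## 5 Correlated equilibria of stingy multiplayer races

### 5.1 Equilibria from polynomials

Our mediators divide the race into consecutive blocks of time. They choose at random how many players to put in each block, and whether to appoint an anchor. We encode this choice in a polynomial.

Let $P(X_1,\dots,X_r,A)$ be homogeneous of degree $n$ with nonnegative coefficients. Suppose it has degree at least two in each $X_j$ and degree one in $A$. Write $P_j$ and $P_A$ for its partial derivatives.

Given $a_j>b_j>0$, the *path* runs from $(a,1)$ to $(b,1)$ in $r$ segments. Segment $j$ lowers $X_j$ from $a_j$ to $b_j$ and keeps the other coordinates fixed. The *clock* $s$ is the continuous function on the path such that $sP_j$ is constant on segment $j$ and $s=p_{K-1}$ at the end. It increases strictly along the path. Let $\hat s$ be the least $p_t$ greater than $s$, so that $s<\hat s\le s+h$.

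**Lemma 10.** *Suppose that $sP_A$ attains its maximum over the path at the end, and that for each $j\in[r]$:*

* *(a) $\int_{b_j}^{a_j}dX_j/\hat s=a_j$, where the integral is along segment $j$;*
* *(b) $sP_j$ attains its maximum over the path on segment $j$;*
* *(c) either $sP_j$ is constant on the whole path, or segment $j$ ends at a point where $s\in\{p_1,\dots,p_{K-1}\}$;*
* *(d) $P_j(b,\bar p_K)\le p_{K-1}P_j(b,1)$.*

*Then the stingy race has a symmetric correlated equilibrium with $F=P(b,\bar p_K)/P(a,1)$. Each player's payoff is at least $s(a,1)-h$.*

*Proof.* Let $\beta_j(t)$ be $1/p_t$ times the length of the part of segment $j$ on which $\hat s=p_t$. By (a), $\beta_j/a_j$ is a probability distribution on $[K-1]$.

The mediator picks a monomial of $P$ with probability proportional to its value at $(a,1)$. Its exponents are the numbers of players of types $1,\dots,r,A$, and the types are assigned uniformly at random. Players of type $j$ receive independent times from $\beta_j/a_j$. The anchor, if there is one, receives time $K$. We show that obeying is optimal even for a player who is also told her type.

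Put $g_j(t)=a_j-\sum_{t'\le t}p_{t'}\beta_j(t')$. Put $g_A(t)=1$ for $t<K$ and $g_A(K)=\bar p_K$. Given her type, a player's recommended time is independent of the other players' times. Summing over monomials, her payoff from playing $t$ is
$$p_t\,P_j(g(t))/P_j(a,1),\qquad j\in\{1,\dots,r,A\}.$$

For $t<K$, the point $g(t)$ is reached by traversing the part of the path on which $s<p_t$. Thus $p_t\le s(g(t))$, and $p_tP_j(g(t))$ is at most the maximum of $sP_j$. If $\beta_j(t)>0$, then $p_t=s(g(t))$. By (c), either $g(t)$ then lies on segment $j$ or $sP_j$ is constant. By (b), every recommended time therefore attains the maximum.

Since $g(K)=(b,\bar p_K)$, condition (d) rules out a deviation to $K$. For the anchor, $P_A$ does not depend on $A$, and $p_KP_A(b)$ exceeds the maximum of $sP_A$.

The failure probability is $P(g(K))/P(a,1)$. All recommended times have $p_t>s(a,1)$, so the payoff bound follows from Lemma 4. ∎

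### 5.2 Three or more players

**Theorem 11.** *For every $n\ge3$ there are $\Delta_n,h_n>0$ with the following property. If $h\le h_n$, the stingy race has a symmetric correlated equilibrium that pays each player at least $v_n+\Delta_n$. In particular, it has $F\le F_n-n\Delta_n$.*

*Proof.* We use two blocks, with variables $B$ and $C$. Put $m=n-1$, $\Sigma=B+C$, $z=C/\Sigma$ and $J=C-z_1\Sigma$. The path ends at $b=(1,\xi)$. The constants $\xi$ and $z_1$ are fixed below. For small $\gamma>0$ and $h\le\gamma^2$, let
$$P=\frac{\Sigma^n}n+\gamma A\Sigma^m+\gamma^{3/2}\,\Sigma^{m-2}\Big((A-B)J^2-\frac{J^3}3\Big).$$
Its coefficients are nonnegative when $\gamma$ is small. Differentiating,
$$P_C-P_B=2\gamma^{3/2}(A-B)\Sigma^{m-1}(z-z_1).\tag{7}$$
This vanishes on the second segment, where $A=B=1$. So $sP_B$ is constant on the whole path, which gives (c) and, for $B$, also (b).

On bounded sets, both $P_B$ and $P_C$ equal $(\Sigma+\gamma A)^m+O(\gamma^{3/2})$. This gives (d), and also
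$$\frac1{\hat s}=\Big(\frac{\Sigma+\gamma}{1+\xi+\gamma}\Big)^m+O(\gamma^{3/2}).$$

Condition (a) asks that $\int_\xi^{a_C}(1/\hat s-1)\,dC=\xi$ and $\int_1^{a_B}(1/\hat s-1)\,dB=1$. By the intermediate value theorem we can solve for $a_C$ and then for $a_B$. As $\gamma\to0$, the solutions converge to the unique solutions for $\gamma=0$.

Put $Y=a_B+a_C$ and $\theta=(1+\xi+\gamma)/(Y+\gamma)$. Adding the two equations gives $\int_{1+\xi}^Yd\Sigma/\hat s=Y$, that is,
$$\theta^{-m}-\theta=n-\frac{n\gamma}{Y+\gamma}+O(\gamma^{3/2}).$$
Since $\sigma_n^{-m}-\sigma_n=n$, we get $\theta=\sigma_n+\Theta(\gamma)$. Hence $s(a,1)-h=v_n+\Theta(\gamma)$, which is the required payoff.

It remains to check (b) for $C$ and the condition on the anchor. Along the path, $z$ rises from $z_{\rm s}$ to $z_{\rm c}$ and then falls to $z_{\rm e}$. At $\gamma=0$ these values are
$$z_{\rm s}=\frac{\sigma_na_C}{1+\xi},\qquad z_{\rm c}=\frac{a_C}{1+a_C},\qquad z_{\rm e}=\frac\xi{1+\xi},$$
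and $a_C=\Theta(\sqrt\xi)$ as $\xi\to0$. For $n\ge3$ we have $2^{-m}(n+\frac12)<1$, so $\sigma_n>\frac12$. We may therefore fix $\xi$ small, and then $z_1$, such that
$$(z_{\rm e}+z_{\rm c})/2<z_1<z_{\rm s}.$$
These inequalities persist for small $\gamma$.

The second inequality and (7) give $P_C\le P_B$ on the first segment, proving (b). The first shows that
$$(z-z_1)^2-(z_{\rm e}-z_1)^2=(z-z_{\rm e})(z+z_{\rm e}-2z_1)$$
is at most a negative constant times the remaining length of the path. Finally,
$$P_A/P_B=\gamma\big(1+\sqrt\gamma\,(z-z_1)^2+O(\gamma)\big),$$
where the error term also has derivative $O(\gamma)$. So $sP_A$ is largest at the end when $\gamma$ is small. Fix such a $\gamma$ and apply Lemma 10. ∎

### 5.3 Upper bound on the failure probability

**Theorem 12.** *There is a constant $c_2>0$ such that, for all sufficiently large $n$ and all $h\le n^{-4}$, the stingy race has a symmetric correlated equilibrium with $F\le\exp(-c_2n/\ln n)+\bar p_K$.*

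We use three blocks $B,C,D$, separated near the success probabilities $e^{-2}$ and $e^{-1}$. Usually there is an anchor, and the numbers of players in $C$ and $D$ are nearly independent Poisson variables. With exactly Poisson numbers, a player's type would tell her nothing about these numbers, as in Myerson's Poisson games [Mye98]. We perturb the Poisson law so that these players strictly prefer their own blocks.

This slack pays for a rare event in which the anchor is missing and $\Theta(n/\ln n)$ backups are placed in $D$. In that event we also put about $\ln^2n$ players in $C$. They make it very unlikely that the race reaches $D$, so the backups hardly affect incentives within $D$.

*Proof.* **The polynomial.** Put $c_0=e^2-e$ and $d_0=e-1$. For $(c,d)\in[0,5]\times[0,2]$, write $x=c_0-c$ and $y=d_0-d$. For $|\tau|\le1$ define
$$R=-\tfrac12x^2+3xy-5x^2y+(9x-13+\tfrac\tau2)y^2+3y^3 .$$
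Its derivatives are
$$R_x=-x+3y-10xy+9y^2,\qquad R_y=3x-5x^2+(18x-26+\tau)y+9y^2.\tag{8}$$

For every $\kappa>0$ there are $\gamma\in(0,\kappa]$ and a polynomial $H(c,d)$, affine in $\tau$ and with nonnegative coefficients, such that
$$\|\ln H-(c+d+\gamma R)\|_{C^2}\le\kappa\gamma\tag{9}$$
on the rectangle, for all $|\tau|\le1$. To see this, approximate $e^{c+d}R$ in $C^2$ by a polynomial $Q$ that is affine in $\tau$. For small $\gamma$, all Taylor coefficients of $e^{c+d}+\gamma Q$ are positive. Let $H$ be a sufficiently long truncation of this series.

In the rest of the proof, $o(\cdot)$ refers to letting first $n\to\infty$ and then $\kappa\to0$. All estimates are uniform in the race and in the parameters below. Any quantity that tends to zero with $n$ for fixed $\kappa$ is $o(\gamma)$. At the end we fix one sufficiently small $\kappa$.

Put
$$m=n-1,\qquad\delta=\frac{6\ln n}n,\qquad k=\lceil\ln^2n\rceil,\qquad L=\lfloor\gamma^2/\delta\rfloor .$$
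Let the parameters $(l_C,l_D,a_C,a_D,\tau)$ range over the cube of radius $1/10$ about $(1,1,c_0,d_0,0)$. Set $b=(1,\,a_C-l_C,\,a_D-l_D)$ and
$$P=A\,B^mH\Big(\frac CB,\frac DB\Big)+\delta\,H(a_C,a_D)\,B^{n-k-L}\Big(\frac C{a_C}\Big)^k\Big(\frac D{a_D}\Big)^L .$$
For large $n$ this is a polynomial of the kind required in Section 5.1.

Write $c=C/B$, $d=D/B$ and $T=B^mH(c,d)$. Let $\rho$ be the second term of $P$ divided by $T$. Put $w_C=\partial_c\ln H$ and $w_D=\partial_d\ln H$. By (9),
$$w_C=1-\gamma R_x+o(\gamma),\qquad w_D=1-\gamma R_y+o(\gamma),$$
with errors measured in $C^1$. At $A=1$ we have
$$\begin{aligned}P_A&=T,& P_B&=\frac TB\big(m-cw_C-dw_D+(n-k-L)\rho\big),\\ P_C&=\frac TB\Big(w_C+\frac{k\rho}c\Big),& P_D&=\frac TB\Big(w_D+\frac{L\rho}d\Big).\end{aligned}\tag{10}$$
For each type $j$, let $f_j=\ln(sP_j)$.

**The last two segments.** Here $B=1$. On segment $C$ we have $\rho=O(\delta)$, with derivative $O(k\delta)$. Thus $k\rho=o(\gamma)$ in $C^1$, and $L\rho=O(\gamma^2)$. From the point $C=a_C-\frac12$ onwards, including all of segment $D$, the factor $(C/a_C)^k$ makes $\rho$ and its first derivatives $n^{-\omega(1)}$.

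So (10) gives the following expressions, up to an additive constant on each segment.

| | $f_B$ and $f_A$ | $f_C$ | $f_D$ |
|---|---|---|---|
| Segment $C$ | $\gamma R_x$ | constant | $\gamma(R_x-R_y)$ |
| Segment $D$ | $\gamma R_y$ | $\gamma(R_y-R_x)$ | constant |

The errors are $o(\gamma)$. So are their derivatives, except possibly for $f_D$ where $C>a_C-\frac12$. On these two segments we also have
$$s=(1+o(1))\,e^{-(C-b_C)-(D-b_D)}.$$

**Choosing the parameters.** Fix values $p'$ and $p''$ among the $p_t$ within $h$ of $e^{-1}$ and $e^{-2}$, respectively. We impose five equations:

* $s=p'$ at the end of segment $C$, and $s=p''$ at its start;
* condition (a) holds for $D$ and for $C$;
* $f_B/\gamma$ has the same value at the start of segment $C$ and at the end of the path.

None of them involves $a_B$. They are continuous in the parameters; for the integrals this follows by dominated convergence, since $s$ is strictly monotone. Up to uniform errors $o(1)$, they read
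$$e^{-l_D}=e^{-1},\quad e^{-l_C-l_D}=e^{-2},\quad e^{l_D}-1=a_D,\quad e^{l_D}(e^{l_C}-1)=a_C,\quad\Phi=0 .$$
Here $\Phi$ is the change of $R_x$ along segment $C$ plus the change of $R_y$ along segment $D$. When the first four equations hold, (8) gives $\Phi=-1+(\tau+1)=\tau$.

The center of the cube thus solves the limiting system, whose Jacobian there is triangular and nonsingular. By the inverse function theorem and Brouwer's fixed point theorem, the exact system has a solution within $o(1)$ of the center. Fix such a solution. Condition (c) now holds for all three blocks.

On segment $C$, the coordinate $x$ runs from $o(1)$ to $1+o(1)$, with $y=o(1)$. On segment $D$, the coordinate $y$ runs from $o(1)$ to $1+o(1)$, with $x=1+o(1)$. The table becomes the following, with the same error bounds.

| | $f_B$ and $f_A$ | $f_C$ | $f_D$ |
|---|---|---|---|
| Segment $C$ | $-\gamma x$ | constant | $\gamma(5x^2-4x)$ |
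| Segment $D$ | $\gamma(9y^2-8y)$ | $-\gamma y$ | constant |

**The first segment.** Consider $1\le B\le1+2(\ln n)/n$, where $(c,d)=(a_C,a_D)/B$. Here
$$\rho=\delta B^{1-k-L}\,\frac{H(a_C,a_D)}{H(c,d)}=(1+o(1))\delta,\qquad \Big|\frac{d\rho}{dB}\Big|=O(\gamma^2).$$
Moreover $\rho/c$ decreases in $B$, because $k+L-2>\deg H$.

By (10), $s=(1+o(1))e^{-2}B^{1-m}$. Since $h\le n^{-4}$, the integral of $1/\hat s-1$ over this range of $B$ is $\Omega(n)$. Some $a_B$ in the range therefore has $\int_1^{a_B}(1/\hat s-1)\,dB=1$, which is condition (a) for $B$.

**Incentives.** We now check where each $f_j$ is largest.

*Type $B$.* By the second table, $f_B$ decreases along segment $C$, and along segment $D$ until $y=1/3$. It increases from $y=1/2$ onwards. In between, it is at least $\gamma$ below its value at the start of segment $C$. Its maximum over these two segments is thus at the start of segment $C$ or at the end of the path. We made these two values equal, and $f_B$ is constant on segment $B$. So (b) holds.

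*Type $C$.* The function $f_C$ decreases along segment $D$. On segment $B$, up to a constant,
$$f_C=\ln\Big(w_C+\frac{k\rho}c\Big)-\ln\big(m-cw_C-dw_D+(n-k-L)\rho\big).$$
The second logarithm has derivative $o(\gamma)$ in $B$, and $k\rho/c$ decreases in $B$. At $x=y=0$ we have $R_{xx}=-1$ and $R_{xy}=3$, so
$$\frac{dw_C}{dB}=-\gamma(3d_0-c_0)+o(\gamma)=-\gamma(3-e)(e-1)+o(\gamma).$$
Hence $f_C$ increases as $B$ falls to 1, and (b) holds.

*Type $D$.* On segment $C$, the function $f_D$ increases for $x\ge3/5$. For $x\le3/5$ it lies below its value on segment $D$ by
$$\gamma\big((1-x)(1+5x)+o(1)\big)\ge\gamma(1-o(1)).$$
By (10) it varies by only $o(\gamma)$ on segment $B$, as $L\rho=O(\gamma^2)$. So (b) holds.

*The anchor.* As for type $B$, the maximum of $f_A$ over the last two segments is at the start of segment $C$ or at the end of the path. It remains to compare segment $B$, including its endpoint, with the end of the path. By (10),
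$$f_A-f_B=-\ln m+\ln B-(1+o(1))\rho+O(1/n).$$
At the end of the path this is $-\ln m+O(1/n)$. On segment $B$ it is at most
$$-\ln m+\frac{2\ln n}n-(1+o(1))\frac{6\ln n}n,$$
which is smaller. Since $f_B$ has the same value in both places, $f_A$ is largest at the end.

**The failure probability.** At $b$, the second term of $P$ and its first derivatives are $n^{-\omega(1)}$, while the first term is linear in $A$. Hence $P_j(b,\bar p_K)/P_j(b,1)=o(1)$, which gives (d).

Lemma 10 now applies. We have $P(a,1)\ge H(a_C,a_D)\ge H(b_C,b_D)$, and $b_D/a_D=\frac{e-2}{e-1}+o(1)<\frac12$. Therefore
$$F=\frac{P(b,\bar p_K)}{P(a,1)}\le\bar p_K+2^{-L}.$$
Once $\kappa$ is fixed, $\gamma$ is an absolute constant, and $L=\lfloor\gamma^2n/(6\ln n)\rfloor$. ∎

Theorems 9 and 12, together with Lemma 4, prove Theorem 3.

## 6 Conclusion

Several questions remain open.

* Let $F_n^*$ be the least failure probability of a correlated equilibrium in a very dense stingy race. Does $(\ln n/n)\ln(1/F_n^*)$ converge? How large is the gain for three players?
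* When ties split the prize, our mediators give $h$-correlated equilibria. Can they be made exact?
* What is the least failure probability when the players' computers have different speeds?
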